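# HOW MANY LOCAL MINIMIZERS MUST AN EXACT PENALTY KEEP IN GAUSSIAN SPARSE REGRESSION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact penalty that preserves all local solutions of a $k$-sparse regression problem in $n$ variables typically inherits $\binom nk$ local minimizers. We determine how many can be removed when only the global solution must be preserved. The setting is square-root least squares with Gaussian design and noise, growing sparsity $k=n^{\gamma+o(1)}$ with $0\le\gamma<1$, $m\sim2\alpha k\log(n/k)$ measurements, and a random signal whose nonzero entries have equal magnitude.

Take any continuous, data-independent penalty that vanishes on $k$-sparse vectors and, for every $k$-sparse signal at small noise, is exact with high probability. Multiply it by any constant above one. If $\alpha\log\alpha<1$, then with high probability at least $\binom nk^{1-\alpha\log_+\alpha-o(1)}$ strict local minimizers remain. At a sufficiently large constant signal-to-noise ratio, a reweighted Ky Fan penalty comes arbitrarily close to this exponent, and it can be tuned to have a single local minimizer if $\alpha\log\alpha>1$. For the unweighted penalty used by Zhao, Liu, So and Ma, the best exponent is the positive part of $1-\alpha\log_+((1-\gamma)\alpha)$.

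***Index Terms—*** sparsity-constrained optimization, exact penalization, spurious local minimizers, lower bound, trimmed lasso

## 1. INTRODUCTION

Exact penalties turn a sparsity constraint into a term that first-order methods can handle. Zhao, Liu, So and Ma [1] derived such penalties from error bounds. They showed that a large penalty parameter preserves the local solutions of the constrained problem as well as the global ones.

In regression, the local guarantee has a cost. Almost surely, the least-squares fit on each of the $\binom nk$ supports is a local solution, so the penalized problem keeps all of them. The algorithm in [1] tries to avoid poor local minima by starting from a small parameter. This raises a question: how many local minimizers could a smaller parameter, or a different penalty, remove without losing the global solution?

We answer it on the exponential scale for the square-root formulation of [1], with Gaussian data, polynomially sublinear sparsity and equal-magnitude signals.

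- We prove a lower bound for all continuous, data-independent penalties that vanish on the feasible set and are exact with a constant-factor margin. No separability, symmetry or computability is assumed.
- We show that the bound is sharp at a large constant signal-to-noise ratio. It is approached by a new error bound function with an easily computed proximal operator.
- We find the best exponent for the penalty of [1]. It is optimal when $k=n^{o(1)}$, and can be far from optimal otherwise.

For example, let $k\sim\sqrt n$ and $m\sim4k\log(n/k)$. Every deterministic tuning of the penalty of [1] that is exact keeps $\binom nk^{1-o(1)}$ local minimizers. At a large constant signal-to-noise ratio, the new penalty is exact and has only one.

## 2. BACKGROUND

Let $\mathcal A=\{x\in\mathbb R^n:\|x\|_0\le k\}$, and write $\|\cdot\|$ for the Euclidean norm. We consider

$$\min_{x\in\mathcal A}f(x),\qquad f(x)=\sqrt{\|Ax-y\|^2+\epsilon},\quad\epsilon\ge0.\tag{1}$$

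Let $|x|_{[j]}$ be the $j$-th largest magnitude in $x$, and let $\|x\|_{[j]}=\sum_{i\le j}|x|_{[i]}$ be the Ky Fan norm. The method of [1] minimizes $f+\lambda h$, where

$$h(x)=\|x\|_1-\|x\|_{[k]},$$

and it drives $\epsilon$ toward zero. The function $h$ is an error bound function: it vanishes on $\mathcal A$ and dominates $\operatorname{dist}(\cdot,\mathcal A)$. Global and local solutions are preserved once $\lambda$ exceeds the spectral norm of $A$ [1, Proposition 2].

Our data model is

$$y=Ax^\star+\sigma\xi,\qquad\sigma>0.$$

The entries of $A\in\mathbb R^{m\times n}$ and $\xi\in\mathbb R^m$ are i.i.d. $\mathcal N(0,1/m)$, and $x^\star$ has a support $T$ of size $k$. We call the signal *flat* if $T$ is uniformly random and the nonzero entries are $\pm k^{-1/2}$ with independent uniform signs, all independent of $(A,\xi)$.

Put $L=\log(n/k)$ and $M=\binom nk$. Throughout, $n\to\infty$ with

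$$k\to\infty,\qquad\frac{\log k}{\log n}\to\gamma\in[0,1),\qquad\frac m{2kL}\to\alpha\in(0,\infty).\tag{2}$$

The quantities $x^\star,\sigma,\epsilon$ may depend on $n$. We write w.h.p. for "with probability tending to one", and $\log_+u=\max\{\log u,0\}$.

For $|S|=k$, let $x(S)$ be the least-squares fit supported on $S$, and let $\hat x=x(T)$. A *false minimizer* is a strict local minimizer of the form $x(S)$ with $S\cap T=\emptyset$.

## 3. LOWER BOUND AND PROPOSED METHOD

All counts are expressed through

$$\Sigma(\theta)=1+\alpha\log\min\{\theta,1\},\qquad\theta_\star=\frac1\alpha,\qquad\theta_h=\frac1{(1-\gamma)\alpha}.$$

Thus $\Sigma(\theta_\star)=1-\alpha\log_+\alpha$ and $\Sigma(\theta_h)=1-\alpha\log_+((1-\gamma)\alpha)$.

### 3.1. A Lower Bound for Exact Penalization

We use a weak notion of exactness, with the penalty parameter absorbed into the penalty.

**Definition 1.** A deterministic sequence of continuous functions $\psi=\psi_n:\mathbb R^n\to\mathbb R$ vanishing on $\mathcal A$ is **asymptotically exact** if there are numbers $\eta_n\to0$ such that, for every $x^\star$ with exactly $k$ nonzero entries,

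$$\liminf_{\sigma\downarrow0}\ \mathbb P\big(\hat x\text{ is a local minimizer of }\|Ax-y\|+\psi(x)\big)\ge1-\eta_n.$$

For fixed large $n$, the probability that $\hat x$ is the unique solution of (1) tends to one as $\sigma\downarrow0$. Definition 1 therefore covers every such penalty that preserves the global solution w.h.p., uniformly over signals at small noise.

**Proposition 1.** *Assume (2). Let $\epsilon=0$, let the signal be flat, and let $\sigma>0$ be arbitrary. Let $\psi$ be asymptotically exact, and fix $c>1$ and $0<\zeta<\Sigma(\theta_\star)$. Then w.h.p. $f+c\psi$ has at least $M^{\Sigma(\theta_\star)-\zeta}$ false minimizers.*

The proof is in Appendix 6.3, and its idea is as follows. Off $T$, the gradient of $f$ at $\hat x$ is a Gaussian vector whose law does not depend on $\sigma$. An exact penalty must be steep enough to absorb it. We construct many wrong supports whose gradients are asymptotically no larger than a Gaussian vector in every Ky Fan norm. The penalty must then absorb most of these too.

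For $h$ we have a stronger bound, which needs no margin.

**Proposition 2.** *Assume (2). Let $\epsilon=0$, let the signal be flat, and let $\sigma>0$ be arbitrary. Suppose that $\lambda h$ is asymptotically exact, where $\lambda=\lambda_n>0$, and fix $0<\zeta<\Sigma(\theta_h)$. Then w.h.p. $f+\lambda h$ has at least $M^{\Sigma(\theta_h)-\zeta}$ false minimizers.*

The proof is in Appendix 6.4.

### 3.2. An Error Bound Function with the Optimal Exponent

The penalty $h$ has a single slope, which must exceed the largest of $n-k$ Gaussian variables. It is enough to give a larger slope to a few entries. Define

$$\tilde h(x)=\sum_{j=1}^{n-k}w_j|x|_{[k+j]},\qquad w_j=\sqrt{\frac{\log(n/\min\{j,k\})}{\log(n/k)}}.\tag{3}$$

This is an error bound function, since $\tilde h\ge h$ and $\tilde h$ vanishes on $\mathcal A$.

**Proposition 3.** *Assume (2), and let $\epsilon\ge0$. Fix $\theta,\zeta>0$ and put $\lambda=\sqrt{\theta/k}$. Consider either*

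$$F=f+\lambda\tilde h\ \text{ with }\ \theta>\theta_\star,\qquad\text{or}\qquad F=f+\lambda h\ \text{ with }\ \theta>\theta_h.$$

*In both cases the penalty is asymptotically exact, and the following hold.*

*(a) If the signal is flat and $\zeta<\Sigma(\theta)$, then w.h.p. $F$ has at least $M^{\Sigma(\theta)-\zeta}$ false minimizers.*

*(b) There is a constant $C=C(\alpha,\gamma,\theta,\zeta)$ with the following property. If $x^\star$ is any signal with*

$$k\min_{i\in T}|x_i^\star|^2\ge C(\sigma^2+\epsilon),\tag{4}$$

*then w.h.p. $\hat x$ is the unique global minimizer of both (1) and $F$, and $F$ has at most $M^{\Sigma(\theta)+\zeta}$ other local minimizers, sparse or not.*

The proof is in Appendix 6.5. For flat signals, (4) reads $\sigma^2+\epsilon\le1/C$. Taking $\theta$ close to $\theta_\star$ or $\theta_h$ shows that the exponents in Propositions 1 and 2 cannot be increased.

When $\Sigma(\theta)<0$, part (b) with $\zeta<-\Sigma(\theta)$ says that $\hat x$ is the only local minimizer. For $\tilde h$, this applies whenever

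$$1/\alpha<k\lambda^2<e^{-1/\alpha}.\tag{5}$$

This interval is nonempty exactly when $\alpha\log\alpha>1$.

### 3.3. Related Work

The function $h$, also called the trimmed lasso, was studied as an exact penalty in [2, 3]. Exactness at local minimizers and stationary points is treated in [1, 4, 5]. Amir, Basri and Nadler [4] proved that every fit $x(S)$ with $k$ nonzero entries is a local minimizer for large $\lambda$, and they advocated smaller parameters. Their recovery guarantees at small $\lambda$ assume that a low objective value has been reached.

Loh and Wainwright [6] and Yun et al. [7] gave conditions under which local minimizers of nonconvex penalized regression recover the support. Gamarnik and Zadik [8] obtained a related result for support swaps. These results use $m\ge Ck\log n$ with a large constant, and do not count local minimizers. Zhang, Wainwright and Jordan [9] constructed designs on which coordinate-separable penalties have bad local minimizers. Montanari and Saeed [10] studied expected numbers of local minima when sample size and dimension are proportional. Proposition 1 concerns Gaussian designs and arbitrary nonseparable exact penalties, and it gives a count that holds w.h.p. with a sharp exponent.

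Several ingredients are borrowed. The independence of the gradient from the noise level is the principle of the square-root lasso [11]. The weights in (3) follow SLOPE [12], whose gain from $\log n$ to $\log(n/k)$ is known in estimation [13]. Sorted weights were combined with concave penalties in [14]. Our blockwise greedy construction adapts the encoder of [15], with an added step that evens out the gradient on $T$. The volume estimate follows Gluskin [16], and the general-position argument follows Schneider and Tardivel [17].

### 3.4. A Nonconvex Proximal Gradient Algorithm

The proximal gradient (PG) method of [1] carries over to $\tilde h$. In the interval (5) it converges without annealing.

**Proposition 4.** *(a) For $\mu>0$, a point of $\operatorname{prox}_{\mu\tilde h}(z)$ is obtained by keeping the $k$ entries of $z$ that are largest in magnitude and applying the SLOPE proximal operator [12], with weights $\mu w_j$, to the rest.*

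*(b) In the setting of Proposition 3(b), suppose that $\Sigma(\theta)+\zeta<0$ and $\epsilon>0$. Then w.h.p. the PG method for $F$, with any constant step size $0<\eta<\sqrt\epsilon/\|A\|_2^2$, converges to $\hat x$ from every starting point.*

The proof is in Appendix 6.6.

## 4. NUMERICAL VALUES

Table 1 evaluates the proved exponents; it does not report simulations. An entry $s$ stands for about $M^s$ local minimizers at the best tuning. The last column is the value of $m/(k\log(n/k))$ above which a single local minimizer is achievable.

| Penalty | $\alpha=1$ | $1.25$ | $1.5$ | $2$ | $2.5$ | $3$ | Threshold |
|---|---|---|---|---|---|---|---|
| Lower bound and $\tilde h$, every $\gamma$ | 1 | 0.721 | 0.392 | 0 | 0 | 0 | 3.53 |
| $h$, $\gamma=0$ | 1 | 0.721 | 0.392 | 0 | 0 | 0 | 3.53 |
| $h$, $\gamma=1/4$ | 1 | 1 | 0.823 | 0.189 | 0 | 0 | 4.26 |
| $h$, $\gamma=1/2$ | 1 | 1 | 1 | 1 | 0.442 | 0 | 5.69 |
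| $h$, $\gamma=3/4$ | 1 | 1 | 1 | 1 | 1 | 1 | 9.81 |

**Table 1.** Best exponents for flat signals at high signal-to-noise ratio.

## 5. CONCLUSION

For Gaussian square-root regression with flat signals in regime (2), exactness with a constant margin forces about $M^{1-\alpha\log_+\alpha}$ local minimizers whenever this exponent is positive. A reweighted Ky Fan penalty approaches that count at high signal-to-noise ratio.

Proposition 1 does not cover data-dependent penalties, the squared loss tuned to a known noise level, or margins that tend to one. It also concerns only the number of local minimizers, so it does not imply that a particular algorithm fails.

## 6. APPENDIX

### 6.1. Preliminaries

Constants may depend on fixed parameters such as $\alpha,\gamma,\theta$, but not on $n,x^\star,\sigma,\epsilon$. By (2),

$$k=o(m),\qquad\log n=o(m),\qquad L\asymp\log n,\qquad\log M\sim kL\sim m/(2\alpha).$$

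Besides Gaussian concentration, we use the following standard facts [18, 19, 20].

- **(F1)** The singular values of an $m\times p$ matrix with i.i.d. $\mathcal N(0,1/m)$ entries, $p\le m$, lie within $\sqrt{p/m}+u$ of $1$, except with probability $2e^{-mu^2/2}$.
- **(F2)** A coordinate of a uniform unit vector in $\mathbb R^p$ exceeds $u$ in magnitude with probability at most $2e^{-pu^2/2}$.
- **(F3)** Jointly Gaussian $X,Y$ with nonnegative covariance satisfy $\mathbb P(X\ge a,Y\ge b)\ge\mathbb P(X\ge a)\mathbb P(Y\ge b)$ (Slepian).
- **(F4)** A centered Gaussian vector satisfies $\mathbb P(\|X\|_\infty\le u)\ge\prod_j\mathbb P(|X_j|\le u)$ (Šidák).
- **(F5)** A symmetric convex body $B\subset\mathbb R^p$ and its polar satisfy $\operatorname{vol}(B)\operatorname{vol}(B^\circ)\le v_p^2$, where $v_p$ is the volume of the unit ball (Blaschke–Santaló).
- **(F6)** If $\|z\|_{[j]}\le\|z'\|_{[j]}$ for all $j$, then $z$ is a convex combination of signed permutations of $z'$.

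**Lemma 1.** *There are constants $c_0,C_0>0$ such that w.h.p.:*

*(a) all column norms of $[A,\xi]$ and all singular values of $A_T$ are $1+o(1)$;*

*(b) every submatrix of $[A,\xi]$ with at most $3k+1$ columns has its singular values in $[c_0,C_0]$;*

*(c) $\|\hat x-x^\star\|\le\sigma$ and $\|\hat x-x^\star\|_\infty\le C_0\sigma/\sqrt k$.*

*Proof.* There are $e^{O(m)}$ submatrices in (b). Part (a) and the upper bound in (b) follow from (F1) and union bounds.

For a fixed submatrix $B$ and unit vector $z$, the chi-square lower tail gives $\mathbb P(\|Bz\|\le2c_0)\le(2\sqrt e\,c_0)^m$. A $(c_0/C_0)$-net of the unit sphere has $e^{O(k)}=e^{o(m)}$ points. For small enough $c_0$, a union bound gives the lower bound in (b).

Given $A_T$, the vector $(\hat x-x^\star)_T$ is centered Gaussian with covariance $\sigma^2(A_T^\top A_T)^{-1}/m$. This gives (c). ∎

Write $a_i$ for the columns of $A$, and define

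$$r(S)=y-Ax(S),\qquad g(S)=A^\top r(S)/\|r(S)\|.$$

Since $\sigma>0$, each $x(S)$ has a density on $\mathbb R^S$ and $r(S)\ne0$ almost surely. The vector $g(S)$ vanishes on $S$, so we also regard it as an element of $\mathbb R^{S^c}$. We have $\nabla f(x(S))=-\|r(S)\|\,g(S)/f(x(S))$.

To treat $h$ and $\tilde h$ together, let $w$ be either the all-ones vector or the vector in (3). Let $\|z\|_w=\sum_jw_j|z|_{[j]}$, padding $z$ with zeros when necessary. This is a norm, and the penalty is

$$h_w(x)=\min_{|S|=k}\|x_{S^c}\|_w.$$

The minimum is attained at any *top set* of $x$, meaning a set indexing $k$ entries of largest magnitude. Moreover,

$$1\le w_j\le w_1=O(1),\qquad\sum_j(w_j-1)^2\le\frac1L\sum_{j\le k}\log\frac kj\le\frac kL.\tag{6}$$

For small $d$ we have $h_w(x(S)+d)=\|d_{S^c}\|_w$. Convexity of $f$ and uniqueness of the least-squares fit therefore give

$$|g(S)|_{[j]}<\lambda w_j\ \text{ for all }j\le n-k\quad\Longrightarrow\quad x(S)\text{ is a strict local minimizer of }f+\lambda h_w.\tag{7}$$

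### 6.2. Wrong Supports with Small Gradients

**Lemma 2.** *Let the signal be flat, and fix $0<\beta<\beta'<1$. There is a randomized procedure that w.h.p. outputs a set $S\subset T^c$ of size $k$, and a $\sigma$-field $\mathcal F$ that determines $x^\star,y,A_T,S,A_S$, such that:*

*(a) W.h.p., $k\|g(S)_T\|_\infty^2\le e^{-\beta/\alpha}+o(1)$.*

*(b) Given $\mathcal F$, the entries $g(S)_j$ with $j\notin S\cup T$ are independent. Their densities are at most $1+o(1)$ times the $\mathcal N(0,1/m)$ density, uniformly.*

*(c) Given $(S,x(S))$, the law of $g(S)$ is invariant under signed permutations of $S^c$.*

*(d) If $\mathcal G$ is a family of sets determined by $(A,y,x^\star)$ and $S\in\mathcal G$ w.h.p., then $|\mathcal G|\ge M^{1-\beta'}$ w.h.p.*

*Proof.* **The procedure.** For $i\in T$, put

$$\tilde a_i=a_i-\frac{x_i^\star}{1+\sigma^2}\,y.$$

Given $x^\star$, the matrix $\tilde A=[\tilde a_i]_{i\in T}$ and $y$ are jointly Gaussian and uncorrelated, hence independent. The law of $\tilde A$ is invariant under rotations of $\mathbb R^m$. Let $V$ be its $k$-dimensional column space, with projector $P_V$. Set

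$$t=\sqrt{\frac{2\beta L}m},\qquad t'=\sqrt{\frac{(\beta'-\beta)L}m},\qquad s=\frac{\sqrt k+2\sqrt{\log n}}{\sqrt m}.$$

List $T^c$ in uniformly random order, and take from the list $k$ consecutive blocks of size $N=\lfloor n/k\rfloor-1$. At step $l=1,\dots,k$, let $P$ project onto the orthogonal complement of the columns chosen so far. Put $r_{l-1}=Py$ and $z=PP_Vr_{l-1}$. Call a vector *acceptable* if it or its negative, denoted by $a$, satisfies

$$t\le\frac{\langle a,r_{l-1}\rangle}{\|r_{l-1}\|}\le2\sqrt{\frac{\log n}m},\qquad\langle a,z\rangle\ge t'\|z\|,\qquad\|P_VPa\|\le s.\tag{8}$$

Choose the first acceptable column of block $l$. The procedure fails if there is none. Otherwise $S$ consists of the $k$ chosen indices, and $r_k=r(S)$.

Since $\langle r_{l-1},z\rangle=\|P_Vr_{l-1}\|^2\ge0$, fact (F3) applies to the two lower bounds in (8). Each upper bound fails with probability at most $n^{-2}$. A fresh Gaussian column is therefore acceptable with probability between

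$$p=e^{-((\beta+\beta')/2+o(1))L}\qquad\text{and}\qquad e^{-\beta L}.$$

The number $Np$ is at least a fixed positive power of $n$. By the Chernoff bound, w.h.p. every block has at least $Np/2$ acceptable columns. In particular, the procedure succeeds w.h.p.

**Part (d).** Condition on the data and on the unordered blocks. Each choice is then uniform among the acceptable columns of its block. Thus any given set is output, with all these counts at least $Np/2$, with probability at most

$$(Np/2)^{-k}=M^{-1+(\beta+\beta')/2+o(1)}.$$

Since $(\beta+\beta')/2<\beta'$, it follows that $\mathbb P(S\in\mathcal G,\ |\mathcal G|<M^{1-\beta'})\to0$.

**Part (b).** Let $\mathcal F$ be generated by $x^\star,y,A_T$, the list, and the chosen indices and columns. It determines all the acceptance sets. Given $\mathcal F$, the remaining columns are independent. Each is either Gaussian or Gaussian conditioned on being unacceptable, an event of probability at least $1-e^{-\beta L}$. Projecting onto $r_k/\|r_k\|$ gives (b).

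**Part (c).** For a signed permutation $Q$, replace $(A,x^\star)$ by $(AQ^\top,Qx^\star)$ and relabel the list. This preserves the joint law, as well as $y$, $V$ and the acceptance sets. If $Q$ acts only on $S^c$, it fixes $(S,x(S))$ and sends $g(S)$ to $Qg(S)$.

**Part (a).** Work on the event of Lemma 1. Let $a$ be the column chosen at step $l$, signed as in (8). Then

$$r_l=r_{l-1}-b_lPa,\qquad b_l=\langle a,r_{l-1}\rangle/\|Pa\|^2.$$

Hence $\|r_l\|^2\le(1-t^2/\|a\|^2)\|r_{l-1}\|^2$. Since $kt^2\to\beta/\alpha$,

$$\|r_k\|^2\le(e^{-\beta/\alpha}+o(1))\|y\|^2.\tag{9}$$

Lemma 1(b) gives $\|Pa\|\ge c_0$. It also gives $\|Pv\|\ge(c_0/C_0)\|v\|$ for every $v$ in the span of $[A_T,\xi]$, which contains $y$ and $V$. Consequently

$$\|r_l\|\asymp\|y\|,\qquad b_l\asymp\|y\|/\sqrt k,\qquad\|z\|\ge(c_0/C_0)\|P_Vr_{l-1}\|.$$

Put $X_l=\|P_Vr_l\|/\|y\|$. We have

$$\|P_Vr_l\|^2=\|P_Vr_{l-1}\|^2-2b_l\langle a,z\rangle+b_l^2\|P_VPa\|^2.$$

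By (8) and $t'\asymp k^{-1/2}$, there are constants $c_1,C_1>0$ such that

$$X_l^2\le X_{l-1}^2-\frac{2c_1X_{l-1}-C_1s^2}k.$$

Let $X_*=C_1s^2/c_1$. If $X_{l-1}\ge X_*$, then $X_l\le X_{l-1}-c_1/(2k)$. Otherwise $X_l\le X_*+s\sqrt{C_1/k}$. Since $\mathbb EX_0^2=k/m$, w.h.p. $X_0<c_1/2$, so the second case occurs at some step. Its bound then persists by induction. As $s^2=O(1/L+1/k)$, we obtain

$$X_k=O(1/L+1/k).\tag{10}$$

For $i\in T$, the identity $\langle y,r_k\rangle=\|r_k\|^2$ gives

$$g(S)_i=\frac{x_i^\star\|r_k\|}{1+\sigma^2}+\frac{\langle\tilde a_i,P_Vr_k\rangle}{\|r_k\|}.$$

W.h.p. $\|y\|^2\sim1+\sigma^2$. By (9), the square of the first term is at most $(e^{-\beta/\alpha}+o(1))/k$.

The procedure depends on $\tilde A$ only through $V$. Given $x^\star,y,V,A_{T^c}$ and the list, each $\tilde a_i/\|\tilde a_i\|$ is thus uniform on the unit sphere of $V$. Also $\|\tilde a_i\|\le2$ for all $i$, w.h.p. By (F2) and (10), w.h.p. the second term is $O(X_k\sqrt{\log k/k})=o(k^{-1/2})$ for all $i\in T$. ∎

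### 6.3. Proof of Proposition 1

We first translate exactness into a statement about convex sets. For $|S|=k$, $q\in\mathbb R^{S^c}$ and $J\in\mathbb N$, define the closed set

$$E_{q,J}=\{x\in\mathbb R^S:\ \psi(x+d)\ge\langle q,d_{S^c}\rangle-J\|d\|^2\text{ for all }d\in\mathbb R^n,\ \|d\|\le1/J\}.$$

Let $K(x)=\{q:x\in E_{q,J}\text{ for some }J\}$. Each $K(x)$ is convex, and $\{(x,q):q\in K(x)\}$ is a Borel set.

**Lemma 3.** *Let $\epsilon=0$ and let $\psi$ be asymptotically exact. For each $S$ and almost every $x\in\mathbb R^S$:*

*(a) $K(x)$ has $\mathcal N(0,I/m)$-measure at least $1-\eta_n$.*

*(b) For any data with $A_S$ injective, $r(S)\ne0$, $x(S)=x$ and $g(S)/c\in\operatorname{int}K(x)$, the point $x$ is a strict local minimizer of $f+c\psi$.*

*Proof.* (a) Let $\pi(x)$ be the measure of $K(x)$, and take $x$ as the signal. Then $\hat x=x+\sigma A_S^+\xi$, while $g(S)\sim\mathcal N(0,I/m)$ is independent of $(A_S,\xi)$. The function $f$ is smooth near $\hat x$, with $\nabla f(\hat x)=-g(S)$. Local minimality of $\hat x$ thus implies $g(S)\in K(\hat x)$. By Definition 1, for almost every $x$,

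$$\liminf_{\sigma\downarrow0}\mathbb E\,\pi(x+\sigma A_S^+\xi)\ge1-\eta_n.$$

These averages converge to $\pi$ locally in $L^1$, by continuity of translations. They therefore converge almost everywhere along a subsequence, which proves (a).

(b) For each rational $q$ and each $J$, discard the points of $E_{q,J}$ that are not Lebesgue density points. This removes a null set. If $x$ is a density point of $E_{q,J}$, then $\operatorname{dist}(x+d_S,E_{q,J})=o(\|d_S\|)$. Applying the defining inequality at a nearest point of $E_{q,J}$ gives, as $d\to0$,

$$\psi(x+d)\ge\langle q,d_{S^c}\rangle-J\|d_{S^c}\|^2-o(\|d_S\|^2).$$

The point $g(S)/c$ is interior to the convex hull of finitely many rational points of $K(x)$. Taking the maximum over them yields, for some $\delta>0$,

$$c\psi(x+d)\ge\langle g(S),d\rangle+\delta\|d_{S^c}\|-o(\|d_S\|^2).$$

With $u=r(S)/\|r(S)\|$, the Hessian of $f$ at $x$ is $A^\top(I-uu^\top)A/\|r(S)\|$. It is positive definite on $\mathbb R^S$, because $A_S^\top u=0$. So for some $\delta'>0$ and all small $d$,

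$$f(x+d)\ge f(x)-\langle g(S),d\rangle+\delta'\|d_S\|^2-O(\|d_{S^c}\|^2).$$

Adding the last two inequalities proves (b). ∎

Now choose $\alpha\log_+\alpha<\beta<\beta'<\alpha\log_+\alpha+\zeta$, and then $b$ with $\alpha e^{-\beta/\alpha}<b<1$. Take $S$ from Lemma 2, and write $g=g(S)$ and $K=K(x(S))$. By Lemma 2(a), w.h.p.

$$\|g_T\|_\infty\le\nu:=\sqrt{2bL/m}.$$

**Comparison with a Gaussian vector.** For a standard normal $Z$, the hazard rate of $|Z|$ exceeds $1/2$. A variable whose density is at most $1+\delta$ times that of $Z$ thus has its magnitude stochastically dominated by $|Z|+2\delta$. By Lemma 2(b), we can couple $g$ with a vector $G\in\mathbb R^{S^c}$ that is $\mathcal N(0,I/m)$ given $\mathcal F$, so that

$$|g_i|\le|G_i|+o(m^{-1/2})\qquad\text{for all }i\notin S\cup T.$$

W.h.p. $\|G\|_1\ge(n-k)/(2\sqrt m)$, which implies $\|G\|_{[j]}\ge j/(2\sqrt m)$ for all $j\le n-k$. Let $N_\nu$ be the number of entries of $G$ of magnitude at least $\nu$. It is binomial with mean $ke^{(1-b+o(1))L}$, so $k/N_\nu=o(1)$ w.h.p.

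A sum of $j$ magnitudes of $g$, of which $i$ come from $T$, is at most

$$\|G\|_{[j-i]}+i\nu+o(j/\sqrt m).$$

If $j\le N_\nu$, the first two terms total at most $\|G\|_{[j]}$. If $j>N_\nu$, then $i\nu\le(k/N_\nu)\|G\|_{[j]}$. Fixing $c'\in(1,c)$, we conclude that w.h.p.

$$\|g\|_{[j]}\le c'\|G\|_{[j]}\qquad\text{for all }j.\tag{11}$$

**Symmetrization.** Every fixed support has a fit with a density, so Lemma 3 applies at $x(S)$ almost surely. We may assume $0<\eta_n<1/2$. Define $R_n\to\infty$ by $\mathbb P(Z>R_n)=\eta_n$. The set $K$ contains the open ball of radius $R_n/\sqrt m$ about the origin. Otherwise it would lie in a half-space of measure below $1-\eta_n$.

Let $\|\cdot\|_K$ be the gauge of $K$, and let $\phi(z)=\max\{\|z\|_K-1,0\}$. This function is convex and $(\sqrt m/R_n)$-Lipschitz. Given $\mathcal F$, the variable $\phi(G)$ has median zero. Gaussian concentration gives $\mathbb E[\phi(G)\mid\mathcal F]=O(1/R_n)$.

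Let $\bar\phi$ be the average of $\phi$ over signed permutations of $S^c$. On the event (11), fact (F6) gives $\bar\phi(g/c')\le\bar\phi(G)$. Let $\Pi$ be an independent uniform signed permutation of $S^c$. By Lemma 2(c) and Markov's inequality over $\Pi$,

$$\mathbb P(\|g\|_K\ge c)=\mathbb P(\|\Pi g\|_K\ge c)\le o(1)+\frac{\mathbb E\,\bar\phi(G)}{c/c'-1}=o(1).$$

So w.h.p. $g/c\in\operatorname{int}K$, and $x(S)$ is a false minimizer by Lemma 3(b). Apply Lemma 2(d) to the family of supports of false minimizers. Since $1-\beta'>\Sigma(\theta_\star)-\zeta$, the proposition follows. ∎

### 6.4. Proof of Proposition 2

Local minimality of $\hat x$ requires $\|g(T)\|_\infty\le\lambda$. The entries of $g(T)$ off $T$ are i.i.d. $\mathcal N(0,1/m)$. Asymptotic exactness thus forces

$$n\,\mathbb P(|Z|\ge\lambda\sqrt m)\to0.\tag{12}$$

In particular $m\lambda^2\ge(2-o(1))\log n$, so $k\lambda^2\ge\theta_h-o(1)$.

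Choose $1-\Sigma(\theta_h)<\beta<\beta'<1-\Sigma(\theta_h)+\zeta$, so that $e^{-\beta/\alpha}<\theta_h$. For the set $S$ of Lemma 2, w.h.p. $\|g(S)\|_\infty<\lambda$. On $T$ this follows from Lemma 2(a), and elsewhere from Lemma 2(b), (12) and a union bound. Now apply (7) and Lemma 2(d). ∎

### 6.5. Proof of Proposition 3

Let $\theta_0$ be $\theta_\star$ or $\theta_h$, according to the penalty. Fix $\kappa\in(0,1)$ with $(1-\kappa)^2\theta>\theta_0$.

**Step 1: exactness and part (a).** For both penalties there is $c_2>0$ such that, for large $n$,

$$m(1-\kappa)^2\lambda^2w_j^2\ge2(1+c_2)\log(n/j)\qquad\text{for all }j\le k.$$

Suppose that a vector $g$ has at most $n-k$ independent entries, each with density at most twice the $\mathcal N(0,1/m)$ density. For $j\le k$,

$$\mathbb P\big(|g|_{[j]}>(1-\kappa)\lambda w_j\big)\le\binom nj\big(2(j/n)^{1+c_2}\big)^j\le\big(2e(k/n)^{c_2}\big)^j.$$

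These bounds sum to $o(1)$. Since $w_j=w_k$ for $j\ge k$, w.h.p.

$$|g|_{[j]}\le(1-\kappa)\lambda w_j\qquad\text{for all }j.\tag{13}$$

This applies to $g(T)$, whose law does not depend on $\sigma$ or on the nonzero values of $x^\star$. By (7), the penalty is asymptotically exact.

For part (a), choose $1-\Sigma(\theta)<\beta<\beta'<1-\Sigma(\theta)+\zeta$, so that $e^{-\beta/\alpha}<\theta$. Take $S$ from Lemma 2. W.h.p. the entries of $g(S)$ on $T$ have magnitude below $\lambda$, and the other entries satisfy (13). As $w_j\ge1$, condition (7) holds. Lemma 2(d) proves (a).

The remaining steps prove (b). Define the convex functions

$$F_S(x)=f(x)+\lambda\|x_{S^c}\|_w,\qquad\text{so that }F=\min_{|S|=k}F_S.$$

Almost surely each $F_S$ is coercive. A local minimizer of $F$ with top set $S$ is a local, hence global, minimizer of $F_S$.

**Step 2: almost surely each $F_S$ has one minimizer.** The function $u\mapsto\min_x\{f(x)+u\lambda\|x_{S^c}\|_w\}$ is concave on $(0,\infty)$. At each point of differentiability, all minimizers have the same value of $\|x_{S^c}\|_w$. Multiplying $\lambda$ by $u$ is equivalent to dividing $A_{S^c}$ by $u$, a map that preserves null sets. Since $(A,y)$ has a density, Fubini's theorem shows that $\|x_{S^c}\|_w$ is almost surely constant on $\arg\min F_S$. Then $\|Ax-y\|$ is constant on this convex set, and hence so is $Ax$.

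Suppose that $x\ne x'$ are minimizers. Their common penalty value is positive, since otherwise both equal $x(S)$. Let $\Gamma$ be the subdifferential of $x\mapsto\|x_{S^c}\|_w$ at their midpoint. Every $q\in\Gamma$ satisfies $\langle q,x\rangle=\langle q,x'\rangle>0$. Thus $x-x'$ is orthogonal to both $\operatorname{span}\Gamma$ and the row space of $A$. By optimality of the midpoint, these two subspaces share a nonzero vector.

The norm is polyhedral, so $\Gamma$ belongs to a finite deterministic family. Almost surely, a Gaussian row space either meets a given subspace trivially or spans $\mathbb R^n$ together with it. This is a contradiction.

Each set $S$ is therefore a top set of at most one local minimizer.

**Step 3: local minimizers near $\hat x$.** Work on the events of Lemma 1 and of (13) for $g(T)$. Write $r=r(T)$ and $\hat f=f(\hat x)$, so that $0<\hat f\le2\sqrt{\sigma^2+\epsilon}$. For a local minimizer $x$ with top set $S$, put

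$$d=x-\hat x,\qquad R=(S\cup T)^c,\qquad j=|T\setminus S|,\qquad\Delta=\|Ad\|+\lambda\|d_R\|_1.$$

We claim that for each constant $D$, if $C$ in (4) is large enough, then

$$\Delta\le D\hat f\quad\Longrightarrow\quad x=\hat x.\tag{14}$$

Let $P_\perp$ project onto $r^\perp$, and put $q=\|P_\perp Ad\|$. Suppose that $v$ is supported on a set of size at most $3k$ containing $T$. For real $u$,

$$Av-ur=A\big(v+u(\hat x-x^\star)\big)-u\sigma\xi.$$

By Lemma 1(b) and (c), its norm is at least $c_0\max\{\|v\|-|u|\sigma,\ |u|\sigma\}\ge c_0\|v\|/2$. Hence $\|P_\perp Av\|\ge c_0\|v\|/2$.

Split $R$ into blocks $R_1,R_2,\dots$ of size $k$, the last possibly smaller, in decreasing order of $|d_i|$. Then $\sum_{l\ge2}\|d_{R_l}\|\le\|d_R\|_1/\sqrt k$. Apply the preceding bound to $v=d_{S\cup T\cup R_1}$, and Lemma 1(b) to the other blocks. This gives

$$\|d\|\le C_2(q+\lambda\|d_R\|_1).\tag{15}$$

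Pair each $i\in T\setminus S$ with a distinct $i'\in S\setminus T$. Since $|x_i|\le|x_{i'}|$, we have $|\hat x_i|\le|d_i|+|d_{i'}|$. Therefore

$$\|\hat x_{T\setminus S}\|_1\le\|d_{S\triangle T}\|_1\le\sqrt{2j}\,\|d\|.\tag{16}$$

Let $\ell=\langle r,Ad\rangle/\hat f$. Expanding $f(x)^2$ gives $f(x)^2\ge(\hat f-\ell)^2+q^2$. Since $f(x)\le(1+D)\hat f$,

$$f(x)-\hat f+\ell\ge\frac{q^2}{2(1+D)\hat f}.$$

The inequality $F_S(x)\le F_S(\hat x)$ and the bound (13) give, respectively,

$$f(x)-\hat f\le\lambda w_1\|\hat x_{T\setminus S}\|_1-\lambda\|d_R\|_w,\qquad\ell\le(1-\kappa)\lambda\|d_R\|_w+\lambda w_1\|d_{S\setminus T}\|_1.$$

Combining these with (16) yields

$$\frac{q^2}{2(1+D)\hat f}+\kappa\lambda\|d_R\|_1\le2\lambda w_1\sqrt{2j}\,\|d\|.$$

By (15) and $\lambda\|d_R\|_1\le D\hat f$, the left side is at least a positive constant times $\|d\|^2/\hat f$. Hence $\|d\|\le C_3\hat f\sqrt{j/k}$.

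If $j\ge1$, then (16) gives $\min_{i\in T}|\hat x_i|\le\sqrt2\,C_3\hat f/\sqrt k$. For large $C$, this contradicts (4) and Lemma 1(c). So $j=0$ and $d=0$, which proves (14).

A global minimizer $x$ of $F$ has $\Delta\le F(x)+\hat f\le2\hat f$, so it equals $\hat x$. Since $F=f$ on $\mathcal A$, the point $\hat x$ is also the unique solution of (1). If $\theta\ge1$, then $\Sigma(\theta)=1$ and Step 2 completes the proof. Assume from now on that $\theta<1$.

**Step 4: good sets carry no other local minimizer.** Fix $\delta\in(0,1)$ such that

$$1+2\alpha\log(\sqrt\theta+3\delta)<\Sigma(\theta)+\zeta,\tag{17}$$

and put $\tau=\sqrt\theta+\delta$. Call $S$ *good* if

$$\|Ad\|+\lambda\|d_{(S\cup T)^c}\|_1\ge\tau\|d_T\|\qquad\text{for all }d\in\mathbb R^n,$$

and *bad* otherwise.

Let $x$ be a local minimizer with a good top set $S$, and keep the notation of Step 3. Write $\|\cdot\|_w$ as the $\ell_1$ norm plus the monotone seminorm with weights $w_j-1$. By the triangle inequality and (6),

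$$\|\hat x_{S^c}\|_w-\|x_{S^c}\|_w\le\big(\sqrt k+\sqrt{k/L}\big)\|d_T\|-\|d_R\|_1.$$

Using $F_S(x)\le F_S(\hat x)$ and $f(x)\ge\|Ad\|-\hat f$, we obtain for large $n$

$$\Delta\le2\hat f+(\sqrt\theta+\delta/2)\|d_T\|\le2\hat f+\Big(1-\frac\delta{2\tau}\Big)\Delta.$$

So $\Delta\le(4\tau/\delta)\hat f$, and $x=\hat x$ by (14).

**Step 5: few sets are bad.** Fix $S$, and condition on a matrix $A_{T^c}$ whose column norms satisfy Lemma 1(a). Choose a subspace $H$ of dimension $p=m-k$ orthogonal to the columns of $A_{S\setminus T}$. Define

$$B=\{u\in H:\|u\|\le1,\ \|A_{T^c}^\top u\|_\infty\le\lambda\},\qquad\rho(v)=\max_{u\in B}\langle u,v\rangle.$$

The function $\rho$ is 1-Lipschitz on $\mathbb R^m$. Testing $Ad$ against $u\in B$ shows that

$$\|Ad\|+\lambda\|d_{(S\cup T)^c}\|_1\ge\rho(A_Td_T).\tag{18}$$

Let $U\sim\mathcal N(0,I_H/p)$. Since $(1-\kappa)^2\theta>1/\alpha$, each $|\langle a_i,U\rangle|$ with $i\notin T$ exceeds $(1-\kappa)\lambda$ with probability at most $k/n$, for large $n$. By (F4),

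$$\frac{\operatorname{vol}(B)}{v_p}\ge\mathbb P\Big(\frac U{\|U\|}\in B\Big)\ge(1-k/n)^n-\mathbb P(\|U\|<1-\kappa)\ge e^{-2k}-e^{-c_3m}=e^{-o(m)}.$$

By (F5), the polar of $B$ in $H$ has volume at most $e^{o(m)}v_p$.

For $s>0$, the set $\{v:\|v\|\le1,\ \rho(v)\le s\}$ lies in the product of $sB^\circ$ and the unit ball of $H^\perp$. It is also star-shaped. So a uniform unit vector $\omega\in\mathbb R^m$ satisfies

$$\mathbb P(\rho(\omega)\le s)\le s^pe^{o(m)}\,\frac{v_pv_k}{v_m}=s^pe^{o(m)},\tag{19}$$

where the last step uses Stirling's formula and $k=o(m)$.

Take a $\delta$-net of the unit sphere of $\mathbb R^T$ with at most $(3/\delta)^k=e^{o(m)}$ points. If $S$ is bad and Lemma 1(a) holds, then (18) shows that some net point $z$ has

$$\rho(A_Tz/\|A_Tz\|)\le\tau+2\delta.$$

Each vector $A_Tz/\|A_Tz\|$ is uniform on the sphere and independent of $A_{T^c}$. By (19), the expected number of bad sets, counted on the event of Lemma 1(a), is at most

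$$M(\sqrt\theta+3\delta)^me^{o(m)}=M^{1+2\alpha\log(\sqrt\theta+3\delta)+o(1)}.$$

By (17) and Markov's inequality, w.h.p. at most $M^{\Sigma(\theta)+\zeta}$ sets are bad. Steps 2 and 4 complete the proof. ∎

### 6.6. Proof of Proposition 4

(a) As in [1, Proposition 3], minimize first over $x$ for a fixed set $S$. This leaves $z_S$ unchanged and applies the proximal operator of $\mu\|\cdot\|_w$ to $z_{S^c}$. The optimal value is a convex function of $z_{S^c}$ that is invariant under signed permutations. It is thus nondecreasing in each magnitude, so a top set of $z$ is optimal.

(b) The gradient of $f$ is $(\|A\|_2^2/\sqrt\epsilon)$-Lipschitz. Each PG step therefore decreases $F$ by at least a fixed positive multiple of the squared step length. Since $F$ is coercive, the iterates are bounded and the step lengths tend to zero. By continuity, every cluster point $x$ satisfies

$$x\in\operatorname{prox}_{\eta\lambda h_w}(x-\eta\nabla f(x)).$$

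For every top set $S$ of $x$, this inclusion remains true with $h_w$ replaced by its convex majorant $v\mapsto\|v_{S^c}\|_w$. Hence $x$ minimizes $F_S$. Near $x$, the function $F$ is the minimum of these $F_S$, so $x$ is a local minimizer of $F$. Proposition 3(b) gives $x=\hat x$. A bounded sequence with one cluster point converges. ∎
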